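# Guaranteed Band Structures of Three Dimensional Photonic Crystals: a Nullspace Free Method for the Whole Brillouin Zone

Claude

*Autonomous unpublished manuscript*

**Abstract**

Huang et al. diagonalized Yee's double-curl operator on all 14 Bravais lattices. Their theorem turns the discrete Maxwell eigenvalue problem of an isotropic crystal, at one Bloch vector, into a nullspace free problem suited to the FFT. We strengthen it in two respects: our statements concern the exact Maxwell eigenvalues, and one computation serves all Bloch vectors. The lattice is arbitrary. The constitutive tensor is any frequency independent, bounded, measurable, uniformly positive definite Hermitian $6\times6$ matrix.

Two nullspace free matrices built on $n$ plane waves enclose every band below an explicit cutoff $K/2$. In a fixed frequency window the relative width tends to zero uniformly in the Bloch vector. It is $\mathcal O(1/K)$ for piecewise Lipschitz media with disjoint $C^2$ interfaces, and exponentially small for analytic media. For fixed contrast and window, and given the Fourier coefficients of the medium, $\mathcal O(n\log n\,\log^5(1/\delta))$ arithmetic operations produce two matrix polynomials that reproduce both bounds to relative accuracy $\delta$ on the entire Brillouin zone. Their order is independent of $n$ and $\delta$. A finite test for complete band gaps follows. For isotropic nonmagnetic crystals and nonzero Bloch vectors, the unchanged Yee operator also gives convergent two-sided bounds once the permittivity is suitably averaged.

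## 1. Introduction

The optical behavior of a photonic crystal (PhC) is read from its band structure. Let $u=(\boldsymbol E,\boldsymbol H)$, and let $W(\mathbf x)$ be the periodic constitutive matrix of a lossless, nondispersive PhC. The bands are the positive eigenvalues $\omega_1(\mathbf k)\le\omega_2(\mathbf k)\le\cdots$ of the Maxwell eigenvalue problem (MEP)

$$\mathcal Mu:=\begin{bmatrix}0&\imath\nabla\times\\-\imath\nabla\times&0\end{bmatrix}u=\omega Wu,\qquad u(\mathbf x+\mathbf a_\ell)=e^{\imath\mathbf k\cdot\mathbf a_\ell}u(\mathbf x),\quad \ell=1,2,3.\tag{1}$$

Here $\mathbf a_\ell$ are the lattice translation vectors and $\mathbf k$ is the Bloch vector. Usually $W=\varepsilon\oplus\mu$, but we allow magnetoelectric coupling. We assume that $W$ is Hermitian, measurable, bounded and uniformly positive definite. After rescaling the frequency,

$$I\le\Xi(\mathbf x):=W(\mathbf x)^{-1}\le\kappa I,\tag{2}$$

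and we call $\kappa$ the contrast.

For diagonal $\varepsilon$ and constant $\mu$, Huang et al. [1, Theorem 5] decomposed Yee's double-curl matrix on every Bravais lattice as $\mathcal Q_r\Lambda_r\mathcal Q_r^*$. This yields the nullspace free standard eigenvalue problem (NFSEP)

$$\Lambda_r^{1/2}\mathcal Q_r^*\mathcal B^{-1}\mathcal Q_r\Lambda_r^{1/2}\widetilde E=\lambda\widetilde E,\tag{3}$$

where $\mathcal B$ holds the permittivity. On $n$ grid points, each conjugate gradient (CG) step in solving (3) costs $\mathcal O(n\log n)$. Fast solvers have since been developed for anisotropic and bianisotropic media [2, 3, 4]. These results concern the discrete matrices at one $\mathbf k$.

Error control has been studied separately. Unfitted elements converge with second order at fixed $\mathbf k$ [5], but the estimate is asymptotic. Guaranteed bounds are known for Maxwell cavities by finite elements [6, 7] and for Schrödinger operators by spectral methods [8]. Band gaps have been verified for polarized waves in two dimensions [9]. The recent three dimensional gap certificates of [10] apply to finite plane wave models, and not to (1). We know of no earlier method that encloses the bands of (1) over the whole zone at a cost nearly linear in $n$.

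Two obstacles must be removed. The divergence constraint and the indefiniteness of $\mathcal M$ make lower bounds hard to obtain. In addition, the nullspace moves with $\mathbf k$ and jumps at $\mathbf k=0$, so (3) cannot simply be expanded in $\mathbf k$. The paper proceeds as follows.

- In Sec. 2 we write (1) as a max–min problem.
- In Sec. 3 we introduce two matrices $\Xi^L\le\Xi^U$ that do not depend on $\mathbf k$.
- In Sec. 4 we prove that the corresponding NFSEPs satisfy $\min\{\omega_j^L,K/2\}\le\omega_j\le\omega_j^U$, where $K$ is the plane wave cutoff.
- In Sec. 5 we bound the width by the squared truncation error of exact fields, with constants that involve only $\kappa$.
- In Sec. 6 we prove the main result, Theorem 3. For fixed contrast and frequency window, one computation of cost $\mathcal O(n\log n\,\log^5(1/\delta))$ gives both bounds for all $\mathbf k$, to relative accuracy $\delta$.
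- In Sec. 7 we derive a finite test for complete band gaps.
- In Sec. 8 we show that, for scalar $\varepsilon$, constant $\mu$ and $\mathbf k\ne0$, problem (3) itself gives two-sided bounds.

Several ideas are borrowed. The matrix $\Xi^U$ is the usual plane wave Galerkin matrix, and $\Xi^L$ is a shifted form of the inverse rule of Ho, Chan and Soukoulis [11]. The shift is a reference medium in the sense of Hashin and Shtrikman [12]. We combine it with truncation of the high frequencies, as in the method of intermediate problems [13]. Sec. 6 uses the partitioning behind $k\cdot p$ theory [14]; see [15] for its numerical analysis for Schrödinger operators. Sec. 8 follows the idea of Weinberger's finite difference bounds for the Laplacian [16].

The inner product $\langle\cdot,\cdot\rangle$ is the mean over a cell, and $\|v\|_A^2=\langle Av,v\rangle$. Inequalities between Hermitian matrices refer to quadratic forms. A bullet stands for $L$ or $U$. Operation counts assume exact arithmetic and given Fourier coefficients of the medium.

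## 2. Lattice vectors, wave vectors and the max–min principle

Let $\mathbb L^*$ be the reciprocal lattice, with basis $\mathbf b_\ell$ satisfying $\mathbf a_i\cdot\mathbf b_\ell=2\pi\delta_{i\ell}$. Let $\mathbb B$ be the closed first Brillouin zone, and put $R=\max_{\mathbf k\in\mathbb B}|\mathbf k|$. Fix $\mathbf k\in\mathbb B$. The space $\mathcal H$ of square integrable Bloch fields consists of the series

$$u=\sum_{\mathbf g\in\mathbb L^*}\hat u(\mathbf g)e^{\imath\mathbf q\cdot\mathbf x},\qquad \mathbf q=\mathbf g+\mathbf k .$$

The operator $\mathcal M$ multiplies $\hat u(\mathbf g)$ by the real symmetric matrix

$$M(\mathbf q)=\begin{bmatrix}0&-\mathbf q\times\\ \mathbf q\times&0\end{bmatrix}.$$

**Lemma 1.** *Let $\mathbf q\neq0$, and let $\mathbf e_1,\mathbf e_2,\mathbf q/|\mathbf q|$ be a right-handed orthonormal frame. The range of $M(\mathbf q)$ has the orthonormal basis $(\mathbf e_1,\pm\mathbf e_2)/\sqrt2$, $(\mathbf e_2,\mp\mathbf e_1)/\sqrt2$. These are eigenvectors with eigenvalues $\pm|\mathbf q|$.*

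*Proof.* Use $\mathbf q\times\mathbf e_1=|\mathbf q|\mathbf e_2$ and $\mathbf q\times\mathbf e_2=-|\mathbf q|\mathbf e_1$. The vectors $(\mathbf q,0)$ and $(0,\mathbf q)$ span the nullspace. □

Let $\mathcal R$ be the range of $\mathcal M$. It consists of the divergence free fields, with zero mean if $\mathbf k=0$. Let $\Pi$ be the orthogonal projection onto $\mathcal R$. Let $S$ be the compact operator with symbol $M(\mathbf q)/|\mathbf q|^2$, taken to be zero at $\mathbf q=0$. It inverts $\mathcal M$ on $\mathcal R$.

For $\omega\ne0$, the substitution $v=Wu$ turns (1) into

$$\Pi\Xi v=\omega Sv,\qquad v\in\mathcal R.\tag{4}$$

Define $\mathcal G:\mathcal R\to\mathcal R$ by $\Pi\Xi\mathcal Gy=Sy$, or equivalently $\mathcal M\Xi\mathcal Gy=y$. This operator is compact and self-adjoint for $\langle\Xi\cdot,\cdot\rangle$, and its eigenvalues are the numbers $1/\omega$. Hence

$$\frac1{\omega_j}=\max_{V\subset\mathcal R,\ \dim V=j}\ \min_{0\ne v\in V}\frac{\langle Sv,v\rangle}{\langle\Xi v,v\rangle}.\tag{5}$$

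Zero frequencies are never counted, even at $\mathbf k=0$. We write $\mathcal N(\mathbf k,\omega)=\#\{j:\omega_j(\mathbf k)<\omega\}$.

## 3. Matrix representation of the constitutive tensor

We retain the $n=n_1n_2n_3$ reciprocal vectors in

$$\mathbb I=\Big\{\sum_\ell m_\ell\mathbf b_\ell:\ m_\ell\in\mathbb Z,\ -n_\ell/2\le m_\ell<n_\ell/2\Big\},$$

and assume that

$$K:=\pi\min_\ell\frac{n_\ell}{|\mathbf a_\ell|}-R>0.$$

Since $\mathbf g\cdot\mathbf a_\ell=2\pi m_\ell$, every omitted vector has $|\mathbf g|\ge K+R$, and therefore $|\mathbf q|\ge K$. Let $P$ project onto the retained waves, and put $P^\perp=I-P$. We identify $P\mathcal H$ with $\mathbb C^{6n}$. The projection $P$ commutes with $\Pi$ and $S$.

For a periodic matrix function $A$, the compression $\mathcal T[A]=PA|_{P\mathcal H}$ is the block Toeplitz matrix $[\hat A(\mathbf g-\mathbf g')]$. It is independent of $\mathbf k$, and is applied in $\mathcal O(n\log n)$ operations by zero-padded FFTs. Put

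$$\mathcal T=\mathcal T\big[(\Xi-\tfrac12I)^{-1}\big],\qquad \Xi^L=\mathcal T^{-1}+\tfrac12I,\qquad \Xi^U=\mathcal T[\Xi].\tag{6}$$

For a PhC made of homogeneous phases, these matrices require only the Fourier coefficients of the indicator functions of the phases.

We analyze $\Xi^L$ through the form

$$a(v,w)=\langle\Xi v,w\rangle-\tfrac12\langle P^\perp v,w\rangle,\qquad \tfrac12\|v\|^2\le a(v,v)\le\|v\|_\Xi^2.$$

**Lemma 2.** *For $p\in P\mathcal H$ let $\tilde p=(\Xi-\frac12I)^{-1}\mathcal T^{-1}p\in\mathcal H$. Then $P\tilde p=p$, and*

$$a(\tilde p,w)=\langle\Xi^Lp,w\rangle\quad\text{for all }w\in\mathcal H,\tag{7}$$

$$a(v,v)=\langle\Xi^Lp,p\rangle+a(v-\tilde p,v-\tilde p)\quad\text{whenever }Pv=p.\tag{8}$$

*Moreover, $I\le\Xi^L\le\Xi^U\le\kappa I$.*

*Proof.* The definition of $\mathcal T$ gives $P\tilde p=p$. Consequently

$$(\Xi-\tfrac12P^\perp)\tilde p=(\Xi-\tfrac12I)\tilde p+\tfrac12p=\Xi^Lp,$$

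which is (7). If $Pv=p$, then (7) gives $a(\tilde p,v-\tilde p)=0$ and $a(\tilde p,\tilde p)=\langle\Xi^Lp,p\rangle$. This proves (8). Taking $v=p$ shows that $\Xi^L\le\Xi^U$. The remaining bounds follow from (2) and $\mathcal T\le2I$. □

The inverse in (6) does not lead to nested iterations.

**Lemma 3.** *Let $Q^*Q=I$. The solution of $Q^*\Xi^LQx=b$ is $x=Q^*\mathcal Ty$, where*

$$(\mathcal T+2QQ^*)y=2Qb.$$

*The matrices $\mathcal T+2QQ^*$, $\mathcal T$ and $Q^*\Xi^UQ$ are positive definite, with condition numbers at most $4\kappa$.*

*Proof.* The equation for $y$ says that $\mathcal Ty=Qx$ with $x=2(b-Q^*y)$. Thus $Q^*\Xi^LQx=Q^*y+x/2=b$. The condition numbers follow from $2(2\kappa-1)^{-1}I\le\mathcal T\le2I$ and Lemma 2. □

## 4. Eigen-decomposition and enclosure by two NFSEPs

Collect the bases of Lemma 1, for $\mathbf g\in\mathbb I$, in a block diagonal matrix $\mathcal Q$. Collect the eigenvalues $\pm|\mathbf q|$ in a diagonal matrix $\Sigma$. Then

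$$\mathcal M|_{P\mathcal H}=\mathcal Q\Sigma\mathcal Q^*,\qquad \mathcal Q^*\mathcal Q=I_{4n'},$$

where $n'=n$ for $\mathbf k\neq0$ and $n'=n-1$ for $\mathbf k=0$. The counterparts of (3) are

$$\Sigma\,\mathcal Q^*\Xi^\bullet\mathcal Q\,x=\omega x.\tag{9}$$

Each is a definite Hermitian pencil in disguise, namely $\mathcal Q^*\Xi^\bullet\mathcal Qx=\omega\Sigma^{-1}x$. It therefore has no zero eigenvalue and exactly $2n'$ positive eigenvalues $\omega_j^\bullet$. These satisfy (5) with $\mathcal R,\Xi$ replaced by $P\mathcal R,\Xi^\bullet$. By Lemma 3, inverting (9) takes one CG solve, with condition number at most $4\kappa$ and $\mathcal O(n\log n)$ operations per step.

**Theorem 1.** *Assume (2). For every lattice, every $\mathbf k\in\mathbb B$ and every $j\le2n'$,*

$$\min\{\omega_j^L,K/2\}\le\omega_j\le\omega_j^U.\tag{10}$$

*If $\omega_j\le K/2$, then $j\le 2n'$ and $\omega_j^L\le\omega_j$.*

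*Proof.* The upper bound follows by restricting (5) to $P\mathcal R$.

Suppose that $\omega_j\le K/2$. Let $V$ be spanned by the first $j$ positive frequency eigenfields of (4). Since $\|SP^\perp\|\le1/K$, every $v\in V$ satisfies

$$\langle\Xi v,v\rangle\le\omega_j\langle Sv,v\rangle\le\omega_j\langle SPv,Pv\rangle+\tfrac12\|P^\perp v\|^2 .$$

That is, $a(v,v)\le\omega_j\langle SPv,Pv\rangle$. As $a$ is positive definite, $P$ is injective on $V$. By (8),

$$\langle\Xi^Lp,p\rangle\le\omega_j\langle Sp,p\rangle$$

on the $j$-dimensional space $PV\subset P\mathcal R$. Hence $j\le2n'$ and $\omega_j^L\le\omega_j$. □

The shift in (6) matters. Without it, the inverse rule for a layered dielectric at normal incidence is the Rayleigh–Ritz method for $-E''=\omega^2\varepsilon E$, which errs upward.

## 5. Width of the enclosure

Put $\operatorname{err}(v)=\|P^\perp v\|+\|P^\perp\Xi v\|$. For $t>0$ define

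$$\eta_0(t)=\sup\{\operatorname{err}(v):\ v\in\mathcal R,\ \|v\|_\Xi\le1,\ \|\mathcal M\Xi v\|_\Xi\le t\}.$$

Let $\eta(t)$ be the supremum of $\operatorname{err}(v)$ over those $v$ with $\|v\|_\Xi\le1$ that are combinations of eigenfields of (4) with $|\omega|\le t$.

**Theorem 2.** *Assume (2) and $\omega_j^L\le t$. Then*

$$0\le\omega_j^U/\omega_j^L-1\le4\kappa^2\eta_0(t)^2.\tag{11}$$

*If in addition $8\sqrt\kappa\,\eta_0(t)\le1$, then*

$$\omega_j^U/\omega_j^L-1\le16\kappa\,\eta(2t)^2.\tag{12}$$

No separation between bands is required, so the estimates persist at band crossings.

*Proof.* The first inequality follows from $\Xi^L\le\Xi^U$.

Write $\|p\|_L=\|p\|_{\Xi^L}$. Let $X\subset P\mathcal R$ be spanned by the eigenvectors $p_1,\dots,p_j$ belonging to $\omega_1^L,\dots,\omega_j^L$. Define $A:X\to X$ by $Ap_i=\omega_i^Lp_i$. For $p\in X$,

$$\Pi\Xi^Lp=SAp,\qquad \|Ap\|_L\le t\|p\|_L,\qquad \|p\|_L^2\le\omega_j^L\langle Sp,p\rangle .$$

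Associate with $p$ the exact field $v=\mathcal GAp$, and set

$$\chi=\sup_{0\neq p\in X}\frac{\operatorname{err}(v)}{\|p\|_L}.$$

**Step 1. The width is at most $4\kappa\chi^2$.** Let $w\in\mathcal H$ satisfy $Pw\in\mathcal R$. By (7) and $\Pi\Xi v=SAp$,

$$a(\tilde p,w)=\langle SAp,w\rangle,\qquad a(v,w)=\langle SAp,w\rangle+\langle P^\perp(\Xi v-\tfrac12v),w\rangle .$$

Subtract and take $w=v-\tilde p$. This gives $\|v-\tilde p\|\le2\|P^\perp\Xi v\|+\|P^\perp v\|$. Since $\tilde p-p=P^\perp\tilde p$ and $v-p=P(v-\tilde p)+P^\perp v$, we obtain

$$\|\tilde p-p\|\le2\chi\|p\|_L,\qquad \|v-p\|\le2\chi\|p\|_L.\tag{13}$$

Identity (8), applied to the field $p$ itself, now yields

$$\langle\Xi^Up,p\rangle\le(1+4\kappa\chi^2)\|p\|_L^2\le(1+4\kappa\chi^2)\,\omega_j^L\langle Sp,p\rangle$$

on $X$. Therefore $\omega_j^U\le(1+4\kappa\chi^2)\omega_j^L$.

**Step 2. Proof of (11).** We have

$$\|v\|_\Xi^2=\langle SAp,v\rangle=a(\tilde p,v)\le\|p\|_L\|v\|_\Xi,$$

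so $\|v\|_\Xi\le\|p\|_L$. Also $\|\mathcal M\Xi v\|_\Xi=\|Ap\|_\Xi\le\sqrt\kappa\,t\|p\|_L$. Hence $\chi\le\sqrt\kappa\,\eta_0(t)$.

**Step 3. Proof of (12).** Let $\Pi_>$ be the spectral projection of $\mathcal G$ onto $|\omega|>2t$, and put

$$\theta=\sup_{0\ne p\in X}\frac{\|\Pi_>p\|_\Xi}{\|p\|_L}.$$

Since $Ap\in X$ and $\Pi_>v=\mathcal G\Pi_>Ap$,

$$\|\mathcal M\Xi\Pi_>v\|_\Xi=\|\Pi_>Ap\|_\Xi\le t\theta\|p\|_L,\qquad \|\Pi_>v\|_\Xi\le\tfrac12\theta\|p\|_L .$$

Together with (13), the second estimate gives $\theta\le\theta/2+2\sqrt\kappa\chi$. Thus $\theta\le4\sqrt\kappa\chi$. Splitting $v=(v-\Pi_>v)+\Pi_>v$, we find

$$\chi\le\eta(2t)+\theta\,\eta_0(t)\le\eta(2t)+\chi/2.$$

Hence $\chi\le2\eta(2t)$, and Step 1 gives (12). □

We single out two classes of media.

- **(P)** Finitely many disjoint closed $C^2$ surfaces divide the periodic cell, viewed as a torus, into regions on each of which $W$ is Lipschitz up to the boundary.
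- **(A)** $W$ is real analytic.

**Corollary 1.** *Assume (2) and fix $t$. As $K\to\infty$, the width $\omega_j^U/\omega_j^L-1$ tends to zero, uniformly over $\mathbf k\in\mathbb B$ and all $j$ with $\omega_j^L\le t$. It is $\mathcal O(K^{-1})$ under (P), and $\mathcal O(e^{-\alpha K})$ for some $\alpha>0$ under (A).*

*Proof.* Insert Lemma 8 of Appendix A into Theorem 2. □

## 6. Iterative solver for the whole Brillouin zone

Fix a frequency window $(0,\omega_0]$ and put

$$R_0=16\max\{\sqrt\kappa R,\omega_0\},\qquad \mathbb I_0=\{\mathbf g\in\mathbb L^*:|\mathbf g|<R_0\},\qquad m=\#\mathbb I_0 .$$

Assume $K\ge R_0$, so that $\mathbb I_0\subset\mathbb I$ and $\omega_0\le K/2$. We call the waves in $\mathbb I_0$ low and those in $\mathbb I\setminus\mathbb I_0$ high. Let $P_0:\mathbb C^{6m}\to\mathbb C^{6n}$ be the inclusion of the low waves. Let $\mathcal Q_0,\Sigma_0$ be the low blocks of $\mathcal Q,\Sigma$.

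The discontinuity at $\mathbf k=0$ occurs only in $\mathcal Q_0$ and $\Sigma_0^{-1}$, which are explicit. We leave these blocks alone and parametrize the high divergence free fields by a matrix that is affine in $\mathbf k$.

Let $Y$ consist of the high columns of $\mathcal Q$ at $\mathbf k=0$. Let $S_0$ and $\Delta_{\mathbf k}$ be block diagonal, with zero low blocks and with high blocks

$$\frac{M(\mathbf g)}{|\mathbf g|^2}\qquad\text{and}\qquad\frac{M(\mathbf k)M(\mathbf g)}{|\mathbf g|^2},$$

respectively. Then $\|S_0\|\le1/R_0$ and $\|\Delta_{\mathbf k}\|\le R/R_0$.

**Lemma 4.** *For $\mathbf k\in\mathbb B$, the matrix $J=(I+\Delta_{\mathbf k})Y$ maps bijectively onto the high part of $P\mathcal R$. Moreover, $J^*SJ=Y^*S_0J$.*

*Proof.* Since $M(\mathbf g+\mathbf k)=M(\mathbf g)+M(\mathbf k)$, we have $J=\mathcal MS_0Y$, where $\mathcal M$ acts at the Bloch vector $\mathbf k$. Thus $J$ maps into the high part of $P\mathcal R$. It is injective because $\|\Delta_{\mathbf k}\|<1$, and both spaces have dimension $4(n-m)$. Finally, $J^*SJ=Y^*S_0\mathcal MSJ=Y^*S_0J$. □

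Let $\mathsf X$ be either $\Xi^L$ or $\Xi^U$. Define

$$F=J^*\mathsf XP_0,\qquad H=J^*\mathsf XJ-\omega Y^*S_0J,\qquad Z=P_0^*\mathsf XP_0-F^*H^{-1}F.\tag{14}$$

The matrices $F$ and $F^*$ are affine in the real variables $(\mathbf k,\omega)$, and $H$ is a polynomial of degree two. We extend all three polynomially to complex arguments. Note that $H_0:=H(0,0)=Y^*\mathsf XY$.

**Lemma 5.** *For $\mathbf k\in\mathbb B$ and $0\le\omega\le\omega_0$, the matrix $H$ is positive definite. The Taylor polynomial $Z_N$ of $Z$ at $(0,0)$, of total degree $N$, satisfies*

$$\|Z(\mathbf k,\omega)-Z_N(\mathbf k,\omega)\|\le3\kappa\,2^{-N}.$$

*Proof.* Evaluate (14) at $(\zeta\mathbf k,\zeta\omega)$, with $\zeta\in\mathbb C$ and $|\zeta|\le2$. By Lemma 2 and the choice of $R_0$,

$$\|\zeta\Delta_{\mathbf k}y\|_{\mathsf X}\le\tfrac18\|y\|_{\mathsf X},\qquad |\zeta\omega|\,\|S_0\|\le\tfrac18,\qquad \|I+\zeta\Delta_{\mathbf k}\|\le\tfrac98 .$$

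Expanding $H$, we obtain

$$\|H_0^{-1/2}(H-H_0)H_0^{-1/2}\|\le\tfrac28+\tfrac1{64}+\tfrac9{64}<\tfrac12.$$

At $\zeta=1$ the matrix $H$ is Hermitian by Lemma 4, so it is positive definite.

The same estimates bound both $\|H_0^{-1/2}F\|$ and $\|F^*H_0^{-1/2}\|$ by $\frac98\sqrt\kappa$. Hence $F^*H^{-1}F$ is holomorphic for $|\zeta|\le2$, with norm at most $2(9/8)^2\kappa<3\kappa$. By Cauchy's estimate, its coefficient of $\zeta^i$ has norm at most $3\kappa2^{-i}$. Sum over $i>N$ at $\zeta=1$. □

**Theorem 3.** *Assume (2), $K\ge R_0$ and $0<\delta\le1/2$. One can compute two Hermitian $6m\times6m$ matrix polynomials $Z^L(\mathbf k,\omega)$ and $Z^U(\mathbf k,\omega)$, of degree at most $N=\lceil\log_2(12\kappa/\delta)\rceil$, with the following property. Let $\nu^\bullet(\mathbf k,\omega)$ be the number of negative eigenvalues of*

$$\mathcal Q_0^*Z^\bullet(\mathbf k,\omega)\mathcal Q_0-\omega\Sigma_0^{-1}.\tag{15}$$

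*Then, for all $\mathbf k\in\mathbb B$ and $0<\omega\le\omega_0$,*

$$\#\{j:(1+\delta)\omega_j^U<\omega\}\le\nu^U\le\mathcal N(\mathbf k,\omega)\le\nu^L\le\#\{j:(1-\delta)\omega_j^L<\omega\}.\tag{16}$$

*The computation takes $\mathcal O(n\log n\,\log^5(1/\delta))$ operations. Afterwards, evaluating $\nu^L$ and $\nu^U$ at any $(\mathbf k,\omega)$ takes $\mathcal O(\log^4(1/\delta))$ operations. The number $m$ and the implied constants depend only on the lattice, $\kappa$ and $\omega_0$.*

*Proof.* **Construction.** Use multi-indices in the four variables $(\mathbf k,\omega)$. The Taylor coefficients of $G=H^{-1}F$ obey

$$H_0G_\alpha=F_\alpha-\sum_{1\le|\beta|\le2,\ \beta\le\alpha}H_\beta G_{\alpha-\beta}.\tag{17}$$

There are $\binom{N+4}4$ coefficients with $|\alpha|\le N$, and each has $6m$ columns. Each column requires a bounded number of products with $\mathsf X$ and one solve with $H_0=Y^*\mathsf XY$. The coefficients of $Z_N$ then follow from (14) with a bounded number of further products per column.

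Suppose that each product and each solve has relative error at most $\epsilon\le1$. The sum in (17) has at most 14 terms. All operators in it, as well as $H_0^{-1}$, are bounded independently of $n$. By induction on $|\alpha|$, the error in $G_\alpha$ is at most $C^{|\alpha|+1}\epsilon$. After enlarging $C$, the error in $Z_N$ on $\mathbb B\times[0,\omega_0]$ is at most $C^{N+1}\epsilon$.

Choose $\epsilon$ so that this is at most $\delta/4$. Then $\log(1/\epsilon)=\mathcal O(N)$. By Lemma 3, each product and each solve needs $\mathcal O(N)$ CG steps. The total cost is therefore $\mathcal O(n\log n\,N^5)$.

Replace the computed coefficients by their Hermitian parts. By Lemma 5, the resulting polynomial is within $\delta/2$ of $Z$. Add $\delta I/2$ when $\mathsf X=\Xi^U$, and subtract it when $\mathsf X=\Xi^L$. With the respective matrices $Z$, this gives

$$Z\le Z^U\le Z+\delta I,\qquad Z-\delta I\le Z^L\le Z.\tag{18}$$

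**Counting.** The index of a Hermitian form is the largest dimension of a subspace on which it is negative definite. The index of $\mathsf X-\omega S$ on $P\mathcal R$ is $\#\{j:\omega_j^\bullet<\omega\}$.

By Lemma 4, each element of $P\mathcal R$ is uniquely $P_0p+Jy$ with $p=\mathcal Q_0x$. For real $s$, the form $\mathsf X+sP_0P_0^*-\omega S$ takes the value

$$\langle(Z+sI)p,p\rangle-\omega\langle\Sigma_0^{-1}x,x\rangle+\|y+H^{-1}Fp\|_H^2 .$$

Since $H>0$, its index equals that of $\mathcal Q_0^*(Z+sI)\mathcal Q_0-\omega\Sigma_0^{-1}$.

Take $s=0$ and use (18). We find

$$\nu^U\le\#\{j:\omega_j^U<\omega\},\qquad \#\{j:\omega_j^L<\omega\}\le\nu^L.$$

Theorem 1 now gives the two middle inequalities of (16). For the outer ones, take $s=\pm\delta$ and use

$$\mathsf X+\delta P_0P_0^*\le(1+\delta)\mathsf X,\qquad \mathsf X-\delta P_0P_0^*\ge(1-\delta)\mathsf X.$$

Finally, (15) has order at most $4m$, and $Z^\bullet$ has $\mathcal O(N^4)$ coefficients. This gives the evaluation cost. □

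**Corollary 2.** *Assume (2), and fix $\omega_0$ and $0<\delta\le1/2$. For sufficiently large $K$, all $\mathbf k\in\mathbb B$ and all $0<\omega\le\omega_0$,*

$$\mathcal N\Big(\mathbf k,\frac{\omega}{1+4\delta}\Big)\le\nu^U\le\mathcal N(\mathbf k,\omega)\le\nu^L\le\mathcal N\big(\mathbf k,(1+4\delta)\omega\big).\tag{19}$$

*Thus the exact band structure in the window is enclosed, to relative accuracy $\mathcal O(\delta)$, on the whole zone. For a fixed medium the construction costs $\mathcal O(\delta^{-3}\log^6(1/\delta))$ operations under (P), and $\mathcal O(\log^9(1/\delta))$ under (A).*

*Proof.* By Corollary 1, choose $K\ge R_0$ so that $\omega_j^U\le(1+\delta)\omega_j^L$ whenever $\omega_j^L\le2\omega_0$.

If $(1+4\delta)\omega_j<\omega$, then Theorem 1 gives $(1+\delta)\omega_j^U\le(1+\delta)^2\omega_j<\omega$. If $(1-\delta)\omega_j^L<\omega$, then $\omega_j\le(1+\delta)\omega_j^L<(1+4\delta)\omega$. Hence (16) implies (19).

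With $n_1=n_2=n_3$ we have $n=\mathcal O(K^3)$. It suffices to take $K=\mathcal O(1/\delta)$ under (P), and $K=\mathcal O(\log(1/\delta))$ under (A). □

## 7. Complete band gaps

An open interval of positive frequencies is a complete gap if it contains no $\omega_j(\mathbf k)$ for any $j$ and $\mathbf k$. Covering arguments for this purpose appear in [9, 10]. The following one loses only the square of the sampling distance.

**Theorem 4.** *In the setting of Theorem 3, let $\mathbb K\subset\mathbb B$ be finite, with every point of $\mathbb R^3$ within distance $r$ of $\mathbb K+\mathbb L^*$. Let $\kappa r<\gamma<\omega_c$ and $\omega_c+\gamma\le\omega_0$. If*

$$\nu^U(\mathbf k,\omega_c-\gamma)=\nu^L(\mathbf k,\omega_c+\gamma)\qquad\text{for all }\mathbf k\in\mathbb K,\tag{20}$$

*then $|\omega-\omega_c|<(\gamma^2-\kappa^2r^2)^{1/2}$ is a complete gap of (1). Conversely, if $[\omega_c-\gamma,\omega_c+\gamma]$ lies in a complete gap, then (20) holds for $\delta$ small enough and $K$ large enough.*

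*Proof.* Remove the Bloch phase. Then (1) is the eigenvalue problem of

$$\mathcal L_{\mathbf k}=\Xi(\mathcal M+M(\mathbf k))$$

on periodic fields. This operator is self-adjoint for the norm $\|\cdot\|_W$, and in this norm $\|\Xi M(\mathbf y)\|\le\kappa|\mathbf y|$.

Let $d(\mathbf k)$ be the distance from $\omega_c$ to its spectrum. The function $d$ is Lipschitz and $\mathbb L^*$-periodic, so it has a minimizer $\mathbf k_*$. Choose a normalized eigenvector $u$ of $\mathcal L_{\mathbf k_*}$ that attains this distance. The quadratic polynomial

$$f(\mathbf y)=\|(\mathcal L_{\mathbf k_*+\mathbf y}-\omega_c)u\|_W^2$$

satisfies $f(\mathbf y)\ge d(\mathbf k_*+\mathbf y)^2\ge d(\mathbf k_*)^2=f(0)$. Its linear term therefore vanishes, and

$$d(\mathbf k_*+\mathbf y)^2\le d(\mathbf k_*)^2+\kappa^2|\mathbf y|^2 .$$

By (16) and (20), $d\ge\gamma$ on $\mathbb K+\mathbb L^*$. Hence $d(\mathbf k_*)^2\ge\gamma^2-\kappa^2r^2$. The converse follows from (19). □

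## 8. Enclosure by Yee's scheme

We return to (3), with $\mu=1$, scalar $0<\varepsilon_-\le\varepsilon\le\varepsilon_+$, $\lambda=\omega^2$ and $0\ne\mathbf k\in\mathbb B$. The normalization (2) is not needed here. Let $h_1,h_2,h_3$ be the spacings of the orthogonal grid of [1], and put $h=\max h_\ell$. Let $\mathbb G_\ell$ be the grid on which $E_\ell$ is sampled, and let $\lambda_j(\mathcal B)$ be the eigenvalues of (3) in increasing order.

**Part I. Rounding of the lattice.** The boundary conditions of [1] replace $\mathbf a_\ell$ by nearby grid vectors $\mathbf a_\ell'$ and keep the Bloch phases. Define $\mathsf F\mathbf a_\ell'=\mathbf a_\ell$. Then $\det\mathsf F=1$ and $\mathsf F=I+\mathcal O(h)$. Let $f_-\le f_+$ be the extreme singular values of $\mathsf F$.

Let $\lambda_j'$ be the exact eigenvalues of the medium $\varepsilon\circ\mathsf F$ on the rounded lattice. Pulling (1) back by $\mathsf F$ multiplies both diagonal blocks of $\Xi\circ\mathsf F$ by $\mathsf F^\top\mathsf F$. So (5) gives

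$$f_-^4\lambda_j'\le\lambda_j\le f_+^4\lambda_j'.\tag{21}$$

Until (21) is invoked again, we work on the rounded lattice and write $\varepsilon$ for $\varepsilon\circ\mathsf F$.

**Part II. Max–min principles.** Put

$$\theta_\ell=q_\ell h_\ell,\qquad s_\ell=\frac{\sin(\theta_\ell/2)}{\theta_\ell/2},\qquad s=s_1s_2s_3,\qquad \tilde q_\ell=q_\ell s_\ell .$$

Each grid field $d$ expands uniquely in the $n$ Bloch waves with all $\theta_\ell\in[-\pi,\pi)$. Norms of grid fields are means over one period. Yee's double-curl has symbol $|\tilde{\mathbf q}|^2I-\tilde{\mathbf q}\tilde{\mathbf q}^\top$.

As in (5), the reciprocals of $\lambda_j(\tilde\varepsilon)$, for a scalar medium $\tilde\varepsilon$, and of $\lambda_j(\mathcal B)$ are the $j$-th max–min values of

$$\frac{\sum|\mathbf q|^{-2}|\hat D|^2}{\|D\|^2_{\tilde\varepsilon^{-1}}}\quad(\mathbf q\cdot\hat D=0),\qquad\qquad \frac{\sum|\tilde{\mathbf q}|^{-2}|\hat d|^2}{\|d\|^2_{\mathcal B^{-1}}}\quad(\tilde{\mathbf q}\cdot\hat d=0).\tag{22}$$

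**Part III. Averaging.** Let $\beta$ be Bohman's function, the autocorrelation of $\sqrt{2/\pi}\cos\theta$ on $[-\pi/2,\pi/2]$. Explicitly,

$$\beta(\theta)=(1-|\theta|/\pi)\cos\theta+\pi^{-1}\sin|\theta|\quad(|\theta|\le\pi),$$

and $\beta=0$ elsewhere. We have $0\le\beta\le1$, and $\beta\ge\cos\theta$ on $[-\pi,\pi]$.

The product $\hat\rho=\prod_\ell\beta(\theta_\ell)$ is the Fourier transform of an even probability density $\rho$ with first absolute moment $\mathcal O(h)$. Let $\phi_\ell$ and $\psi_\ell$ be the averages of $\rho$ over a grid face normal to direction $\ell$ and over an edge parallel to it, respectively. Thus

$$\hat\phi_\ell=\hat\rho\,s/s_\ell,\qquad \hat\psi_\ell=\hat\rho\,s_\ell .$$

Define diagonal matrices by

$$\mathcal B^L_\ell=(\phi_\ell*\varepsilon)|_{\mathbb G_\ell},\qquad \mathcal B^U_\ell=(\psi_\ell*\varepsilon^{-1})^{-1}|_{\mathbb G_\ell}.\tag{23}$$

Their entries lie in $[\varepsilon_-,\varepsilon_+]$, so the solver of [1] applies without change.

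We pass between continuous and grid fields by

$$(\mathcal J_\downarrow D)_\ell=(\phi_\ell*D_\ell)|_{\mathbb G_\ell},\qquad (\mathcal J_\uparrow d)_\ell=h_1h_2h_3\sum_{\mathbf x\in\mathbb G_\ell}\psi_\ell(\cdot-\mathbf x)\,d_\ell(\mathbf x).$$

The transforms of both kernels vanish unless all $|\theta_\ell|<\pi$. By Poisson summation, these maps multiply the Fourier coefficients by $\hat\phi_\ell$ and $\hat\psi_\ell$ without aliasing. Also, the grid translates of each kernel, weighted by $h_1h_2h_3$, sum to one. Both maps preserve the constraints in (22).

**Lemma 6.** *Let $\tilde\varepsilon$ and the diagonal entries of $\mathcal B$ lie in $[\varepsilon_-,\varepsilon_+]$, and let $j\le2n$.*

*(a) If $\|\mathcal J_\downarrow D\|_{\mathcal B^{-1}}\le\|D\|_{\tilde\varepsilon^{-1}}$ for all $D$, then $\lambda_j(\tilde\varepsilon)^{-1}\le\lambda_j(\mathcal B)^{-1}+\frac{13}{12}\varepsilon_+h^2$.*

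*(b) If $\|\mathcal J_\uparrow d\|_{\tilde\varepsilon^{-1}}\le\|d\|_{\mathcal B^{-1}}$ for all $d$, then $\lambda_j(\mathcal B)^{-1}\le\lambda_j(\tilde\varepsilon)^{-1}+\frac32\varepsilon_+h^2$.*

*Proof.* (a) On the grid waves we have $|\tilde{\mathbf q}|\le|\mathbf q|$ and $\hat\phi_\ell\ge\hat\rho s$. Furthermore,

$$1-(\hat\rho s)^2\le2\sum_\ell\Big(\frac{\theta_\ell^2}2+\frac{\theta_\ell^2}{24}\Big)\le\tfrac{13}{12}h^2|\mathbf q|^2.$$

All other waves have $|\mathbf q|^{-2}\le h^2/\pi^2$. Therefore

$$\sum|\mathbf q|^{-2}|\hat D|^2\le\sum|\tilde{\mathbf q}|^{-2}|\widehat{\mathcal J_\downarrow D}|^2+\tfrac{13}{12}\varepsilon_+h^2\|D\|_{\tilde\varepsilon^{-1}}^2 .$$

If $\lambda_j(\tilde\varepsilon)^{-1}\le\frac{13}{12}\varepsilon_+h^2$, there is nothing to prove. Otherwise $\mathcal J_\downarrow$ is injective on the span of the first $j$ eigenfields, and we use its image in (22).

(b) Let $s_*=\min_\ell s_\ell$. Then $|\tilde{\mathbf q}|\ge s_*|\mathbf q|$ and $\hat\psi_\ell\ge\hat\rho s_*$. The inequalities

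$$1-\beta(\theta_\ell)\le1-\cos\theta_\ell=\tfrac12h_\ell^2\tilde q_\ell^2,\qquad 1-s_\ell^2\le\sin^2(\theta_\ell/2)=\tfrac14h_\ell^2\tilde q_\ell^2$$

give $1-\hat\rho^2s_*^4\le\frac32h^2|\tilde{\mathbf q}|^2$. Hence

$$\sum|\tilde{\mathbf q}|^{-2}|\hat d|^2\le\sum|\mathbf q|^{-2}|\widehat{\mathcal J_\uparrow d}|^2+\tfrac32\varepsilon_+h^2\|d\|_{\mathcal B^{-1}}^2 ,$$

and we conclude as in (a). □

**Theorem 5.** *Let $\mu=1$, let $\varepsilon$ be scalar and measurable with $0<\varepsilon_-\le\varepsilon\le\varepsilon_+$, and let $0\neq\mathbf k\in\mathbb B$. For every Bravais lattice, every grid and every $j\le2n$,*

$$f_+^{-4}\Big(\frac1{\lambda_j(\mathcal B^U)}-\frac32\varepsilon_+h^2\Big)\le\frac1{\lambda_j}\le f_-^{-4}\Big(\frac1{\lambda_j(\mathcal B^L)}+\frac{13}{12}\varepsilon_+h^2\Big).\tag{24}$$

*For fixed $j$ and $\mathbf k$, both sides converge to $1/\lambda_j$ as $h\to0$. Under (P) their errors are $\mathcal O(h)$.*

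*Proof.* The Cauchy–Schwarz inequality gives

$$|\phi_\ell*D_\ell|^2\le(\phi_\ell*\varepsilon)\,\big(\phi_\ell*(\varepsilon^{-1}|D_\ell|^2)\big).$$

Dividing by the first factor and averaging over the grid verifies Lemma 6(a) for $(\varepsilon,\mathcal B^L)$. Likewise $|\mathcal J_\uparrow d|^2\le\mathcal J_\uparrow|d|^2$ componentwise. Integrating against $\varepsilon^{-1}$ verifies Lemma 6(b) for $(\varepsilon,\mathcal B^U)$. With (21), this proves (24).

For convergence, observe that $\sigma=\phi_\ell*\psi_\ell$ is independent of $\ell$, and that $\mathcal J_\uparrow\mathcal B^L=\sigma*\varepsilon$ in each component. The componentwise inequalities

$$|\mathcal J_\uparrow d|^2\le(\mathcal J_\uparrow\mathcal B^L)\,\mathcal J_\uparrow(|d|^2/\mathcal B^L),\qquad |\mathcal J_\downarrow D|^2\le\mathcal J_\downarrow|D|^2$$

verify Lemma 6(b) for $(\sigma*\varepsilon,\mathcal B^L)$ and Lemma 6(a) for $((\sigma*\varepsilon^{-1})^{-1},\mathcal B^U)$. Thus it suffices to prove

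$$\lambda_j(\sigma*\varepsilon)^{-1}\le\lambda_j^{-1}+\tau_h,\qquad \lambda_j\big((\sigma*\varepsilon^{-1})^{-1}\big)\le\lambda_j+\tau_h,\tag{25}$$

where $\tau_h\to0$, and $\tau_h=\mathcal O(h)$ under (P). By (21), we may do so on the original lattice, at the price of factors $1+\mathcal O(h)$. There $\sigma$ is still an even probability density with first absolute moment $\mathcal O(h)$.

For the second inequality, use the first $j$ exact eigenfields in (22). The denominator changes by the mean of $\varepsilon^{-1}(\sigma*|D|^2-|D|^2)$. Lemma 7 of Appendix A bounds this by $\tau_h\|D\|^2$.

For the first, note that $\lambda_j(\tilde\varepsilon)^{-1}$ is the $j$-th largest eigenvalue of the form

$$b\mapsto\min\{\langle\tilde\varepsilon E,E\rangle:\nabla\times E=b\}$$

on divergence free fields $b$. Insert the minimizer for $\varepsilon$ into the form for $\sigma*\varepsilon$. This minimizer satisfies $\nabla\cdot(\varepsilon E)=0$ and $\|E\|\le C_{\mathbf k}\|b\|$. The value increases by at most the mean of $\varepsilon(\sigma*|E|^2-|E|^2)$, which Lemma 7 bounds by $\tau_h\|b\|^2$. This proves (25). □

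## 9. Conclusion

The nullspace free reduction can enclose the exact Maxwell bands on any lattice and in any medium satisfying (2). In a fixed frequency window, the enclosure over the whole Brillouin zone costs as much as a polylogarithmic number of FFT-based CG steps. For isotropic nonmagnetic crystals, the operator of [1] already yields guaranteed bounds with the averages (23).

The results have limits. At material interfaces we prove only first order widths. The order $6m$ in Theorem 3 grows like $(\sqrt\kappa R+\omega_0)^3$, and we have not optimized its constant. No numerical experiments are reported. A computer-assisted proof based on these bounds must also control rounding errors and the errors in the Fourier coefficients.

## Appendix A. Truncation errors of Maxwell fields

**Lemma 7.** *Consider a family of Bloch fields $u$, with arbitrary Bloch vectors, such that both parts of $Wu$ are divergence free and $\|u\|+\|\mathcal Mu\|$ is bounded. For $f=u$ and $f=Wu$, the quantities*

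$$\|f(\cdot+\mathbf y)-f\|^2,\qquad \operatorname{mean}\big|\,|f(\cdot+\mathbf y)|^2-|f|^2\big|$$

*tend to zero uniformly as $\mathbf y\to0$. Under (P) they are uniformly $\mathcal O(|\mathbf y|)$.*

*Proof.* Since $|u|$ and $|\mathcal Mu|$ are periodic, both fields are bounded in $L^2_{\rm loc}(\mathbb R^3)$. Take a weakly convergent sequence $u_i\rightharpoonup u$, and put $w_i=u_i-u$.

The div–curl lemma [17] says that the scalar product of two weakly null $L^2_{\rm loc}$ sequences, one with curl and the other with divergence bounded in $L^2_{\rm loc}$, tends to zero in distributions. Hence $Ww_i\cdot\overline{w_i}\to0$ in distributions, and positivity gives $w_i\to0$ in $L^2_{\rm loc}$. The families of $u$ and $Wu$ are thus precompact in $L^2_{\rm loc}$. The first assertion follows from uniform continuity of translations on compact sets.

Now assume (P). Write $u=\Pi u+\nabla\varphi$, with a pair of potentials $\varphi$. We have $\|\nabla\Pi u\|=\|\mathcal Mu\|$ and

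$$\nabla\cdot(W\nabla\varphi)=-\nabla\cdot(W\Pi u).$$

We use transmission regularity [18, Theorem 4.20]. Suppose an $H^1$ function solves a strongly elliptic system whose coefficients are Lipschitz on either side of a $C^{1,1}$ surface, with $L^2$ data on either side and an $H^{1/2}$ jump of the conormal derivative. Then it is locally $H^2$ up to the surface on either side, with the corresponding estimate.

Apply this, and interior regularity, on finitely many balls, subtracting the local mean of $\varphi$ on each. It follows that $u$ and $Wu$ are bounded in piecewise $H^1$.

Locally, write $f=\sum_i\mathbf 1_{\Omega_i}f_i$, where the $f_i$ are bounded in $H^1$, so that the $|f_i|^2$ are bounded in $W^{1,1}$. Translating the $f_i$ contributes $\mathcal O(|\mathbf y|)$ to either quantity. Translating the indicator functions contributes at most a constant times the integral of $\sum|f_i|^2$ over the $|\mathbf y|$-neighborhood of the interfaces. By the trace inequality this is $\mathcal O(|\mathbf y|)$ as well. □

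**Lemma 8.** *Fix $t$. Uniformly in $\mathbf k\in\mathbb B$, we have $\eta_0(t)\to0$ as $K\to\infty$. Under (P), $\eta_0(t)^2=\mathcal O(K^{-1})$. Under (A), $\eta(t)=\mathcal O(e^{-\alpha K})$ for some $\alpha>0$.*

*Proof.* For $|\mathbf q|\ge K$, the mean of $|e^{\imath\mathbf q\cdot\mathbf y}-1|^2$ over the ball $|\mathbf y|\le1/K$ is bounded below by an absolute positive constant. Parseval's identity gives

$$\|P^\perp f\|^2\le C\sup_{|\mathbf y|\le1/K}\|f(\cdot+\mathbf y)-f\|^2 .$$

Lemma 7, applied to $u=\Xi v$, proves the first two claims.

Under (A), the coefficients $\hat\Xi(\mathbf g)$ decay exponentially. For $T>0$ let $\Phi$ be the bounded Fourier multiplier

$$\exp\big(\alpha\min\{(|\mathbf q|-4t)_+,T\}\big).$$

The blocks of $\Phi\Xi\Phi^{-1}-\Xi$ have norms at most $|\hat\Xi(\mathbf g-\mathbf g')|(e^{\alpha|\mathbf g-\mathbf g'|}-1)$. By Schur's test, this operator has norm at most $1/2$ for a small $\alpha$ independent of $T$ and $\mathbf k$.

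Let $v$ solve (4) with $|\omega|\le t$, and put $w=\Phi v\in\mathcal R$. Then

$$\tfrac12\|w\|^2\le\operatorname{Re}\langle\Phi\Xi\Phi^{-1}w,w\rangle=\omega\langle Sw,w\rangle .$$

The waves with $|\mathbf q|>4t$ contribute at most $\|w\|^2/4$ to the right side. On the remaining waves $w=v$, so by (4) they contribute at most $\kappa\|v\|^2$. Thus

$$\|\Phi v\|\le2\sqrt\kappa\|v\|,\qquad \|\Phi\Xi v\|\le(\kappa+\tfrac12)\|\Phi v\|.$$

Letting $T\to\infty$ gives $\operatorname{err}(v)\le Ce^{-\alpha K}\|v\|$.

Finally, apply (5) to $\pm S$ and use $\Xi\ge I$. There are at most $4\,\#\{\mathbf g:|\mathbf g|\le t+R\}$ nonzero eigenvalues with $|\omega|\le t$. The estimate therefore extends to the span of their eigenfields. □
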